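\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\I}{\mathbb I}
\newcommand{\A}{\mathcal A}
\newcommand{\D}{\mathcal D}
\newcommand{\bn}{\mathbf n}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}

\begin{document}
\title{Beyond the Monte-Carlo Rate:\\ Minimax Theory of Incomplete $U$-statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An incomplete $U$-statistic evaluates its kernel on $B$ tuples and approximates the complete statistic with mean squared error of order $1/B$. We determine how well one can do with $B$ evaluations. For every class of binary multisample kernels, the minimax error over all designs fixed in advance and all estimators is $v/B$, up to a polylogarithmic factor in the budget. Here $v$ is the largest variance that one kernel value can have given all the other values on a subgrid of about $B$ tuples. For pairs, sampling with replacement attains this optimum for every class, although the plain average generally does not. For semi-algebraic kernels in any fixed dimension and $n$ observations, the root mean squared error drops from $1/\sqrt B$ to $\sqrt n/B$, up to logarithms. We also give an adaptive scheme, running in time $O(B)$, which beats the Monte-Carlo rate polynomially, at polynomially superlinear budgets, for every pairwise kernel that omits some finite pattern. Finally, we find the budgets needed for fast rates in pairwise empirical risk minimization, with lower bounds against adaptive learners. Up to logarithms, the rate $1/n$ costs $n^2$ evaluations for arbitrary rules and $n^{3/2}$ for semi-algebraic ones.
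\end{abstract}

\section{Introduction}

In ranking, similarity learning and clustering, the empirical risk is an average over tuples of observations, and there are usually too many tuples to evaluate them all. \citet{Blom} proposed to average over $B$ sampled tuples. \citet{CCB} showed that this approximates the empirical risk within $O(\sqrt{\log n/B})$, uniformly over a {\sc VC} class. Hence $B=O(n)$ preserves the usual learning rate. The distinctive advantage of $U$-statistics, however, lies in the fast rates $n^{-1/(2-\alpha)}$ of \citet{CLV}. For these, \citet{CCB} need $B$ of order $n^{2/(2-\alpha)}$, so that nothing is saved at the rate $1/n$.

Two questions follow. Is there a better choice of tuples than sampling with replacement? And is the Monte-Carlo error $1/\sqrt B$ the real price of leaving most tuples unevaluated?

The classical theory of designs compares averages of kernel values through their variances \citep[see][]{Lee}. Later work gives distributional approximations and tail bounds for such averages \citep{CK,Maurer,MA}. Gains have been obtained from further information: the location of the observations \citep{KZ}, a reproducing kernel structure \citep{DDM}, auxiliary variables \citep{DCL} or external predictions \citep{WHPZ}. To our knowledge, the optimum over all designs and all estimators has not been determined for general classes of kernels.

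The purpose of this article is to determine it for binary kernels. The kernel values form an array. Take a subgrid with about $B$ cells, reveal all its entries but one, and let $v$ be the largest variance that the last entry can still have. We prove that the optimal mean squared error is $v/B$, up to a polylogarithmic factor in $B$. Thus a local quantity, which refers to an almost completely observed grid, governs the estimation of the mean of a much larger and sparsely observed array. A single design is nearly optimal for all classes. For pairs, this design is Blom's, so the possible gain lies in the estimator. We then obtain matching upper and lower bounds on the budgets needed for fast rates.

Cost is measured by the number of kernel evaluations. The estimators that attain the general optimum are not claimed to be computationally efficient. They are relevant when a kernel value is expensive, as with a human comparison. The adaptive scheme of Section~\ref{sec:strat} saves running time as well.

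The article proceeds as follows. Section~\ref{sec:back} gives definitions and examples. Section~\ref{sec:main} states the approximation results, Section~\ref{sec:fast} applies them to fast rates, and Section~\ref{sec:conc} concludes. Proofs are in the Appendix.

\section{Background and Preliminaries}\label{sec:back}

We write $[m]=\{1,\dots,m\}$. For a vector $\ba=(a_1,\dots,a_K)$ of positive integers, let $[\ba]=\prod_k[a_k]$ and $|\ba|=\prod_k a_k$. Vectors are compared coordinatewise. The letters $c$ and $C$ denote positive constants that may change from line to line.

\subsection{$U$-Statistics and Designs: Definitions}

Consider $K\ge2$ samples $(X^{(k)}_i)_{i\le n_k}$ and a kernel $H$ with values in $\{0,1\}$. Put
\[
\bn=(n_1,\dots,n_K),\qquad n=n_1+\dots+n_K,\qquad N=|\bn|,\qquad \ell=\log_2(4N).
\]
The generalized $U$-statistic of degrees $(1,\dots,1)$ is the mean of an array:
\[
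U(A)=\frac1N\sum_{i\in[\bn]}A_i,\qquad A_i=H\big(X^{(1)}_{i_1},\dots,X^{(K)}_{i_K}\big).
\]
The data are accessed only through the entries of $A$. What is known in advance is which arrays can occur.

\begin{definition}{\sc (Model)}
A model is a family $\A=(\A_\ba)_\ba$ of nonempty sets $\A_\ba\subset\{0,1\}^{[\ba]}$ that is closed under selecting, repeating and permuting indices along each axis.
\end{definition}

Every class of kernels generates a model, consisting of the arrays of its members on all possible data sets.

\begin{definition}{\sc (Minimax error)}
A design with budget $B$ is a random set $\D\subset[\bn]$, drawn independently of the data, with $\E\,\#\D\le B$. An estimator $\widehat U$ is any, possibly randomized, function of $\D$ and $A_\D=(A_i)_{i\in\D}$. The minimax error is
\[
\mathcal E_\bn(B)=\inf_{\D,\widehat U}\ \max_{A\in\A_\bn}\E\big(\widehat U-U(A)\big)^2 .
\]
\end{definition}

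This covers sampling with and without replacement, Bernoulli sampling, balanced designs and complete statistics on subsamples. The average of $B$ entries drawn with replacement has mean squared error $U(A)(1-U(A))/B$.

\subsection{Motivating Examples}

\paragraph{Arbitrary kernels.} The \emph{full model} contains all binary arrays.

\paragraph{Semi-algebraic kernels.} Suppose that the observations and a parameter $\theta$ lie in Euclidean spaces of fixed dimensions, and that $H_\theta(x_1,\dots,x_K)$ is a fixed Boolean combination of polynomial inequalities in $(x_1,\dots,x_K,\theta)$. We call the resulting model \emph{semi-algebraic}. Examples are the Mann--Whitney kernel $\I\{x_1<x_2\}$, thresholded Mahalanobis distances, and the ranking losses of linear rules or of ReLU networks with a fixed architecture.

\paragraph{Kernels with simple sections.} For $K=2$, a model has \emph{section exponent} $\beta\ge1$, with constant $\Gamma\ge1$, if each of its matrices shows at most $\Gamma s^\beta$ distinct rows on any $s\ge1$ columns, and at most $\Gamma s^\beta$ distinct columns on any $s$ rows. Every model other than the full one has a finite section exponent. Indeed, if some $k\times k$ matrix is omitted, then no $k$ rows or columns are shattered, and Sauer's lemma applies.

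\section{Minimax Approximation of Generalized $U$-Statistics}\label{sec:main}

\subsection{The Optimal Error and the Optimal Design}

Let $A_{-e}$ denote the array $A$ with the entry in cell $e$ removed.

\begin{definition}{\sc (Residual variance)}
For a model $\A$, set
\[
v(\ba)=\max\ \frac1{|\ba|}\sum_{e\in[\ba]}\E\Var(A_e\mid A_{-e}),
\qquad
v_\bn(B)=\max\{v(\ba):\ \ba\le\bn,\ |\ba|\ge B\},
\]
where the first maximum is over all laws of a random $A\in\A_\ba$. Put $v_\bn(B)=0$ if $B>N$.
\end{definition}

The quantity $v(\ba)$ is a variance form of the leave-one-out error of \citet{HLW}, for the class $\A_\ba$ of functions on $[\ba]$. Call a random array \emph{exchangeable} if its law is invariant under separate permutations of its axes. Applying unobserved random permutations cannot decrease the average conditional variance, so the maximum is attained at an exchangeable law. Restricting such a law to a smaller grid shows that
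\begin{equation}\label{eq:mono}
\ba'\le\ba\quad\Longrightarrow\quad v(\ba')\ge v(\ba).
\end{equation}

We next define the \emph{nested design}, which does not depend on the model. Shuffle each sample. For each $k$, consider the sizes $1=m_{k,0}<\dots<m_{k,J_k}=n_k$ given by $m_{k,j-1}=\lceil m_{k,j}/2\rceil$. From each box $\prod_k[m_{k,j_k}]$, draw the same number of cells uniformly with replacement. There are at most $\ell^K$ boxes.

\begin{theorem}{\sc (Optimal error)}\label{thm:main}
There is an integer $C$, depending only on $K$, such that the following hold for every model, every $\bn$ and every integer $B\ge1$.
\begin{itemize}
\item[(i)] We have $\displaystyle\mathcal E_\bn(B)\ge\frac{v_\bn(CB)}{CB}$.
\item[(ii)] There is an estimator, based on a nested design with at most $CB\ell^{3K+2}$ draws, such that
\begin{equation}\label{eq:upper}
\max_{A\in\A_\bn}\E\big(\widehat U-U(A)\big)^2\le\frac{v_\bn(B)}{B}+N^{-3}.
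\end{equation}
\end{itemize}
\end{theorem}

Applying (ii) at the budget $CB$ gives an error of at most $\mathcal E_\bn(B)+N^{-3}$. The remainder is smaller than the squared contribution $N^{-2}$ of a single tuple.

For pairs, nesting is unnecessary. Use a first batch of uniform draws to compute an imputed matrix $\widehat A$, and a second batch $e_1,\dots,e_u$ to correct its mean:
\begin{equation}\label{eq:diff}
\widehat U=U(\widehat A)+\frac1u\sum_{j=1}^u\big(A_{e_j}-\widehat A_{e_j}\big).
\end{equation}
This is the difference estimator of survey sampling \citep{CSW}. It is unbiased even if the model is wrong.

\begin{theorem}{\sc (Optimality of sampling with replacement)}\label{thm:blom}
Let $K=2$. There is a universal constant $C$ such that, for every model, every $\bn$ and every integer $B\ge1$, an estimator of the form \eqref{eq:diff} satisfies \eqref{eq:upper} using at most $CB\ell^3$ pairs drawn uniformly with replacement. In particular, $O(B\ell^3)$ such draws achieve the error $\mathcal E_\bn(B)+N^{-3}$.
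\end{theorem}

The difficulty is that $v_\bn(B)$ only guarantees that an entry can be predicted from an exactly known grid around it. Filling in the matrix recursively could amplify errors at every step. The proof instead compares predictors attached to grids of equal area and different aspect ratios, and shows that their disagreements merely add up (Lemma~\ref{lem:cross}).

\subsection{Explicit Rates and Uniform Approximation}

The residual variance can often be computed by counting.

\begin{proposition}\label{prop:ex}
Every model satisfies $v(\ba)\le\log_2(\#\A_\ba)/(4|\ba|)$. Moreover:
\begin{itemize}
\item[(i)] For the full model, $v_\bn(B)=1/4$ for all $B\le N$.
\item[(ii)] For a semi-algebraic model, $v_\bn(B)\le Cn\ell/B$, with $C$ depending on the model.
\item[(iii)] Let $K=2$, $n_1=n_2$ and $n\le B\le cN$. For the Mann--Whitney kernel, $v_\bn(B)\ge cn/B$. For the model generated by the matrices with no $2\times2$ submatrix of ones,
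\[
c\big(n/B+B^{-1/4}\big)\le v_\bn(B)\le C\ell\big(n/B+B^{-1/4}\big).
\]
\end{itemize}
\end{proposition}

For empirical risk minimization, the approximation must hold for all kernels at once.

\begin{corollary}{\sc (Maximal deviation)}\label{cor}
Let $\mathcal H$ be a class of binary kernels with {\sc VC} dimension $V$ whose arrays $A^H$ lie in the model, and let $\delta\in(0,1)$. Let $\widehat U(H)$ be the median of $\lceil8V\log(1+N)+8\log(1/\delta)\rceil$ independent copies of the estimator of Theorem~\ref{thm:main} or~\ref{thm:blom}, with the same draws for all $H$. For every data set, with probability at least $1-\delta$,
\[
\sup_{H\in\mathcal H}\big|\widehat U(H)-U(A^H)\big|\le2\sqrt{v_\bn(B)/B+N^{-3}}.
\]
\end{corollary}

For a semi-algebraic class on pairs, the tuples sampled by \citet{CCB} therefore support a uniform error of $\sqrt n/B$ in place of $1/\sqrt B$, up to logarithms. The dimension affects only the constant.

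\begin{remark}{\sc (Other kernels)}\label{rem:other}
Suppose that $H$ takes values in $[0,1]$ and that the arrays of all the kernels $\I\{H>y\}$ lie in the model. Integrating their estimators over $y\in[0,1]$ preserves \eqref{eq:upper}, by Jensen's inequality. Also, a one-sample $U$-statistic of degree two on $m$ points, whose kernel vanishes on the diagonal, is $m/(m-1)$ times the mean of its $m\times m$ kernel matrix. The upper bounds thus apply to it too.
\end{remark}

\subsection{An Adaptive Sampling Scheme}\label{sec:strat}

Theorem~\ref{thm:main}(i) concerns designs fixed in advance. This restriction is necessary, since sorting computes the Mann--Whitney statistic exactly with $O(n\log n)$ comparisons. Adaptivity also yields a simple estimator that needs no imputation. Let $K=2$ and $s=\lfloor\min\{B/n,B^{1/(2\beta)}\}\rfloor$.
\begin{enumerate}
\item Draw $s$ rows and $s$ columns uniformly with replacement, and evaluate them entirely.
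\item Group the rows by their entries on the drawn columns, and the columns by their entries on the drawn rows. A stratum is the product of a row group and a column group.
\item In each stratum $Q$, average $\lceil B\,\#Q/N\rceil$ entries drawn with replacement. Combine these averages with weights $\#Q/N$.
\end{enumerate}
The strata are a randomized version of the regularity partitions for graphs of bounded {\sc VC} dimension \citep{AFN,LS}.

\begin{theorem}{\sc (Stratified incomplete $U$-statistic)}\label{thm:strat}
Suppose that the model has section exponent $\beta$ with constant $\Gamma$. The scheme is unbiased, uses at most $(2+\Gamma^2)B$ evaluations and $O(\Gamma^2B)$ elementary operations, and has variance at most
\[
\log_2(2\Gamma B)\Big(\frac n{B^2}+\frac1{B^{1+1/(2\beta)}}\Big).
\]
\end{theorem}

For $n^{1+c}\le B\le cN$, the order $1/B$ is therefore optimal for the full pairwise model, and is polynomially suboptimal for every other one.

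\section{Application to Fast Rates for ERM}\label{sec:fast}

Let $Z_i=(X_i,Y_i)$, $i\le n$, be i.i.d.\ with real labels, and let $\mathcal R$ be a set of $M$ antisymmetric ranking rules with values in $\{-1,1\}$. Define
\[
H_r(z,z')=\I\{(y-y')r(x,x')<0\},\qquad L(r)=\E H_r(Z_1,Z_2).
\]
Let $r^\circ$ minimize $L$ over $\mathcal R$. Put $\Lambda(r)=L(r)-L(r^\circ)$ and $h_r(z)=\E(H_r-H_{r^\circ})(z,Z_1)$.

\begin{assumption}\label{as}
For some $\alpha\in[0,1]$ and $c_0>0$, we have $\Var h_r(Z_1)\le c_0\Lambda(r)^\alpha$ for all $r\in\mathcal R$.
\end{assumption}

This is the noise condition of \citet{CLV} and \citet{CCB}, except that $r^\circ$ need not be the Bayes rule. A \emph{learner with budget $B$} sees all labels, evaluates each rule on at most $B$ adaptively chosen pairs, and returns $\widehat r\in\mathcal R$. It has no other access to the $X_i$. It knows $\alpha$ and a model containing the arrays of the kernels $H_r$. We consider the three cases of Table~\ref{tab}.

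\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
Model & $\rho(B)$ & Budget for the rate $1/n$ ($\alpha=1$)\\
\midrule
Full & $B^{-1/2}$ & $n^2$\\[2pt]
Section exponent $\beta$ & $B^{-2/(4-\alpha)}+B^{-1/2-1/(4\beta)}$ & $n^{3/2}+n^{2-2/(2\beta+1)}$\\[2pt]
Semi-algebraic & $B^{-2/(4-\alpha)}$ & $n^{3/2}$\\
\bottomrule
\end{tabular}
\caption{The excess risk $\rho(B)$ caused by a budget of $B$ evaluations per rule, and the budget needed for the rate $1/n$. All entries are sharp up to logarithmic factors, in the worst case over models of the given type.}
\label{tab}
\end{table}

\begin{theorem}{\sc (Optimal budgets for fast rates)}\label{thm:fast}
Let $\rho$ be as in Table~\ref{tab}.
\begin{itemize}
\item[(i)] Let $n,B\ge2$, $\delta\in(0,1)$ and $x=\log(eM/\delta)$. In each case there is a learner with budget $B$ such that, under Assumption~\ref{as}, with probability at least $1-\delta$,
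\[
\Lambda(\widehat r)\le C\Big\{\Big(\frac xn\Big)^{\frac1{2-\alpha}}+x^2(\log B)^4\rho(B)\Big\}.
\]
The constant depends only on $c_0$ and the model.
\item[(ii)] In each case there are a model of that type and a constant $c>0$ with the following property. For every $\alpha\in[0,1]$, every large $B$, every $n$ and every learner with budget $B$, some problem in the model with two rules and binary labels satisfies Assumption~\ref{as} with a universal $c_0$, and
\[
\PP\{\Lambda(\widehat r)\ge c\rho(B)\}\ge1/4 .
\]
\end{itemize}
\end{theorem}

The budget $n^{2/(2-\alpha)}$ of \citet{CCB} thus cannot be reduced under Assumption~\ref{as} alone. For semi-algebraic rules, the optimal budget is its geometric mean with $n$. In the second case of the table, the learner uses Theorem~\ref{thm:strat}, so the saving holds for running time too.

\begin{remark}{\sc (Scope of the lower bounds)}
The upper bounds apply in particular when $\mathcal R$ contains the Bayes rule. The problems in (ii) do not have this property, and we do not claim optimality under that additional hypothesis.
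\end{remark}

\section{Conclusion}\label{sec:conc}

For binary kernels, the optimal error of an incomplete $U$-statistic has the Monte-Carlo form, with the variance of the kernel replaced by its residual variance on a subgrid. For pairs, sampling with replacement collects essentially all the information that any fixed design can, and using this information lowers the cost of fast rates polynomially. Three questions remain open: whether sampling with replacement is also optimal for $K\ge3$, what characterizes adaptive sampling for each individual model, and whether the budget $n^{3/2}$ for semi-algebraic rules can be attained in comparable running time.

\appendix

\section{Proof of Theorem \ref{thm:main}}

\subsection{The lower bound}

Suppose that $\ba\le\bn$ and $|\ba|\ge2\cdot3^KB$. It suffices to show that $\mathcal E_\bn(B)\ge c\,v(\ba)/B$. Decreasing one coordinate by one at most halves $|\ba|$, so by \eqref{eq:mono} we may assume $|\ba|\le4\cdot3^KB$. Let $S=\{k:a_k\ge2\}$ and $b_k=\max(1,\lfloor a_k/2\rfloor)$. Then $2B\le|\bb|\le4\cdot3^KB$.

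By \eqref{eq:mono}, the model supports an exchangeable array $Z$, with sides $2b_k$ for $k\in S$ and $1$ otherwise, such that $\E\Var(Z_e\mid Z_{-e})\ge v(\ba)$ for every cell $e$. Pair up the indices on each axis $k\in S$, and so index the cells by $(j,\tau)\in[\bb]\times\{-1,1\}^S$.

Fix maps $\varphi_k:[n_k]\to[b_k]$ whose fibers have at least $n_k/(2b_k)$ elements, and let $\varphi$ be their product. Let $\xi_{k,j}$ be independent uniform signs, independent of $Z$ and of the design. Define $A\in\A_\bn$ by
\[
A_i=Z_{j,\tau},\qquad j=\varphi(i),\quad\tau_k=\xi_{k,j_k}.
\]
With $w_j=\#\varphi^{-1}(j)/N\ge2^{-K}/|\bb|$, we have
\[
U(A)=\sum_{j}w_j\sum_\tau Z_{j,\tau}\prod_{k\in S}\frac{1+\tau_k\xi_{k,j_k}}2 .
\]
Let $\mathcal G$ be generated by the randomness of the design and of the estimator, and by all $Z_{j,\tau}$ with $j\in\varphi(\D)$. The signs are independent of $(Z,\mathcal G)$, and $\widehat U$ is a function of $(\mathcal G,\xi)$. Its mean squared error is thus at least the second moment of $U(A)-\E[U(A)\mid\mathcal G,\xi]$. This difference is given by the last display with $Z$ replaced by $Y=Z-\E[Z\mid\mathcal G]$.

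The monomials $\prod_{k\in S}\xi_{k,j_k}$ are distinct for distinct $j$. Keeping only their coefficients in Parseval's identity gives
\[
\E\big(\widehat U-U(A)\big)^2\ge4^{-K}\sum_jw_j^2\,\E\Big(\sum_\tau Y_{j,\tau}\prod_{k\in S}\tau_k\Big)^2 .
\]
Condition on the design and take $j\notin\varphi(\D)$. The last expectation is then an expected conditional variance given $\mathcal G$. Conditioning further on all entries of $Z$ except one of the $Z_{j,\tau}$ shows that it is at least $v(\ba)$. The expected number of such $j$ is at least $|\bb|-B\ge|\bb|/2$. The error is therefore at least $v(\ba)/(2\cdot16^K|\bb|)$. \qed

\subsection{Imputation from uniform draws}

Write $\Ent$ for Shannon entropy in bits and $\mathrm h$ for the binary entropy function. If $Z$ is binary and $V=\E\Var(Z\mid\mathcal G)$, then
\begin{equation}\label{eq:ent}
4V\le\Ent(Z\mid\mathcal G)\le\mathrm h(2V)\le C\ell\,(V+N^{-3}),
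\end{equation}
and the best binary predictor of $Z$ errs with probability at most $2V$. These facts follow from $4p(1-p)\le\mathrm h(p)\le p\log_2(e/p)$, from $\min(p,1-p)\le2p(1-p)$, and from concavity. In this appendix and the next, put
\[
v=v_\bn(B),\qquad\bar v=v+N^{-3},\qquad\eta=\mathrm h(2v),\qquad\text{so that }4v\le\eta\le C\ell\bar v .
\]
Consider an exchangeable array of the model, of shape at most $\bn$ and with at least $B$ cells. Given the other entries, each entry has entropy at most $\eta$ and can be predicted with error probability at most $2v$.

An imputation rule maps $t$ uniformly drawn cells of $[\ba]$ and their entries to an array $\widehat A\in[0,1]^{[\ba]}$. Let
\[
R_t(\ba)=\min_{\widehat A}\max_{A\in\A_\ba}\frac1{|\ba|}\sum_e\E(\widehat A_e-A_e)^2 .
\]
The rules form a compact convex set and the loss is convex. By averaging, an optimal rule may be taken equivariant under permutations of the axes. By the minimax theorem, $R_t(\ba)$ is the largest Bayes risk. The Bayes risk is concave and permutation invariant in the prior, so it suffices to consider exchangeable priors.

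For an exchangeable $A$, let $\psi(t)$ be the entropy of $A_e$ given $t$ uniform cells and their entries. It does not depend on $e$, it is nonincreasing, and by \eqref{eq:ent} it bounds the Bayes risk. The following lemma shows that uniform draws can replace any fixed set of cells. The use of the chain rule to bound learning curves follows \citet{HKS}.

\begin{lemma}\label{lem:dom}
Let $A$ be exchangeable, let $D$ be a set of cells, and let $u\ge2\,\#D$ be a positive integer. Put $\kappa=\min\{\max_e\Ent(A_e\mid A_D),\ \Ent(A\mid A_D)/u\}$. Then $\psi(uj)\le2\kappa+2^{-j}$ for all integers $j\ge0$.
\end{lemma}

\begin{proof}
Let $T$ and $T'$ consist of $t$ and $u$ independent uniform cells. All entropies below are conditional on these locations. By the chain rule and subadditivity,
\[
u\psi(t+u)\le\Ent(A_{T'}\mid A_T)\le\Ent(A_D\mid A_T)+\Ent(A_{T'}\mid A_D)\le\#D\,\psi(t)+u\kappa .
\]
Hence $\psi(t+u)\le\psi(t)/2+\kappa$. Iterate, starting from $\psi(0)\le1$.
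\end{proof}

We take for $D$ a hyperbolic cross. Summing over all coordinates but the first gives
\begin{equation}\label{eq:size}
\#\{i\in[\bn]:|i|\le y\}\le y\,\ell^{K-1}.
\end{equation}
Let $\ba\le\bn$, let $A$ be exchangeable in $\A_\ba$, and let $D=\{i\in[\ba]:|i|<B\}$. Reveal the other cells in lexicographic order. When cell $i$ is revealed, the rest of the box $[i]$ is known, and this box has at least $B$ cells. Hence $\Ent(A\mid A_D)\le\eta|\ba|$, and Lemma~\ref{lem:dom} yields
\begin{equation}\label{eq:R}
R_{uj}(\ba)\le2\eta|\ba|/u+2^{-j}\qquad\text{whenever }u\ge2B\ell^{K-1}.
\end{equation}

\subsection{The upper bound}

We use the telescoping decomposition of sparse grids and multi-index Monte Carlo \citep{Smolyak,HNT}. Let $w_{k,l}$ be the uniform probability vector on $[m_{k,l}]$ minus the one on $[m_{k,l-1}]$, with nothing subtracted when $l=0$. For the shuffled array,
\[
U(A)=\sum_{l_1,\dots,l_K}\langle w_{1,l_1}\otimes\dots\otimes w_{K,l_K},\,A\rangle .
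\]
Each term involves only one box $[\ba]$, with $a_k=m_{k,l_k}$. Estimate it by replacing $A$ with the optimal equivariant imputation from $uj$ draws in that box.

The residual array $Y=A-\widehat A$ on the box is exchangeable. We may therefore permute each weight vector at random without changing the law of the error. For $l\ge1$, the vector $w=w_{k,l}$ has length $m=m_{k,l}$, sums to zero and satisfies $\|w\|^2\le1/m$. After a uniform permutation, its second moment matrix is
\[
\frac{\|w\|^2}{m-1}\Big(I-\frac1m\mathbf 1\mathbf 1^{\top}\Big)\preceq\frac2{m^2}I .
\]
The bound $2I/m^2$ also holds for $l=0$, where $m=1$. Taking tensor products and using \eqref{eq:R}, the mean squared error of one term is at most
\[
\frac{2^K}{|\ba|^2}\sum_e\E Y_e^2\le\frac{2^KR_{uj}(\ba)}{|\ba|}\le2^K\Big(\frac{2\eta}u+2^{-j}\Big).
\]
There are at most $\ell^K$ terms, so the total mean squared error is at most $2^K\ell^{2K}(2\eta/u+2^{-j})$. With $u=\lceil CB\ell^{2K+1}\rceil$ and $j=\lceil C\ell\rceil$, this is at most $\bar v/(2B)+N^{-3}/2$, which implies \eqref{eq:upper}. The number of draws is at most $\ell^Kuj=O(B\ell^{3K+2})$. \qed

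\section{Proof of Theorem \ref{thm:blom}}

The bound \eqref{eq:R} deteriorates with the size of the box. For matrices, the next lemma removes this loss.

\begin{lemma}\label{lem:cross}
Let $K=2$, let $A$ be exchangeable in $\A_\bn$, and let $D=\{(i,j)\in[\bn]:ij\le6B\}$. Then $\E\Var(A_e\mid A_D)\le2\ell\eta$ for every cell $e$.
\end{lemma}

\begin{proof}
Let $e=(p,q)$ with $pq>6B$, the other cells being observed. Restrict $A$ and $D$ to $[p]\times[q]$.

\emph{Step 1: a sequence of predictors.} For $r\ge0$, put $a_r=2^r-1$ and $b_r=\lceil B/2^r\rceil-1$. Let $r_0$ be the least $r\ge0$ with $2^rq\ge B$, and let $r_1$ be the largest $r\ge0$ with $3a_r<p$. Then $p<6\cdot2^{r_1}$, so $2^{r_1}q>B$ and $r_0\le r_1$. Moreover,
\begin{equation}\label{eq:ends}
a_{r_0}q\le2B,\qquad p\,b_{r_1}\le6B .
\end{equation}
For $r_0\le r\le r_1$ we have $b_r<q$. For $i>a_r$, the submatrix with rows $[a_r]\cup\{i\}$ and columns $[b_r]\cup\{q\}$ has at least $B$ cells. By exchangeability there is a single binary function $\Phi_r$ such that, for all $i>a_r$,
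\begin{equation}\label{eq:pred}
\PP\big\{\Phi_r(A_{[a_r]\times[b_r]},A_{i,[b_r]},A_{[a_r],q})\ne A_{iq}\big\}\le2v .
\end{equation}

\emph{Step 2: a second copy of the matrix.} Let
\[
D'=\{(i,j)\in D:i\le2a_{r_1}\}\cup([p]\times[b_{r_1}]).
\]
By \eqref{eq:ends}, $D'\subset D$. Each box $[a_r]\times[b_r]$ with $r_0\le r\le r_1$ lies in $D'$. Let $A'$ be a conditionally independent copy of $A$ given $A_{D'}$. Then $A'$ has the law of $A$, agrees with $A$ on $D'$, and
\[
2\,\E\Var(A_e\mid A_D)\le2\,\E\Var(A_e\mid A_{D'})=\PP\{A_e\ne A'_e\}.
\]
Consider the hybrid predictions that take the row from $A$ and the column from $A'$:
\[
P_r(i)=\Phi_r(A_{[a_r]\times[b_r]},A_{i,[b_r]},A'_{[a_r],q}).
\]
The column entries used by $P_{r_0}(p)$ lie in $D'$, so this prediction is computed entirely from $A$. The row entries used by $P_{r_1}(p)$ lie in $D'$, so this one is computed entirely from $A'$. Thus \eqref{eq:pred} gives
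\begin{equation}\label{eq:two}
\PP\{P_{r_0}(p)\ne A_e\}\le2v,\qquad\PP\{P_{r_1}(p)\ne A'_e\}\le2v .
\end{equation}
It remains to compare consecutive predictions. Fix $r_0\le r<r_1$. Put $m=a_{r+1}$ and $W=A'_{[m],q}$, and let $\mathcal C$ be generated by the entries of $A$ that lie in $D'$ and in the first $m$ rows.

\emph{Step 3: the column $W$ has small entropy.} The pair $(W,A_{D'})$ has the law of $(A_{[m],q},A_{D'})$. Reveal $A_{1q},\dots,A_{mq}$ in order, given $\mathcal C$. If $iq\le6B$, then $A_{iq}$ is already known. Otherwise put $b=\lceil B/i\rceil-1<q$. The box $[i]\times[b]$ is known from $\mathcal C$. So $A_{iq}$ is the only unknown entry of $[i]\times([b]\cup\{q\})$, which has at least $B$ cells. Consequently,
\begin{equation}\label{eq:W}
\Ent(W\mid\mathcal C)\le\eta m .
\end{equation}

\emph{Step 4: consecutive predictions agree.} Let $S$ count the rows $i\in\{m+1,\dots,2m\}$ with $P_r(i)\ne P_{r+1}(i)$. Let $S'$ count such rows among the last $m$ rows, all of which lie beyond $2a_{r_1}$.

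Since $2mb_r\le4B$ and $2m\le2a_{r_1}$, the row entries used in $S$ lie in $D'$. For these rows, both predictions are computed entirely from $A'$, and both predict $A'_{iq}$. Hence $\E S\le4vm$ by \eqref{eq:pred}.

We transfer this bound to $S'$ by a ghost sample argument with description lengths, as in \citet{BL}. For a fixed $w\in\{0,1\}^m$, define $S(w)$ and $S'(w)$ by substituting $w$ for $W$. Each disagreement indicator is then the same function of $\mathcal C$ and of the corresponding row of $A$. Given $\mathcal C$, the rows beyond $m$ are exchangeable. Match the two sets of $m$ rows and swap each matched pair independently with probability $1/2$. Since $2^{d'/2-d}+2^{d/2-d'}\le2$ for $d,d'\in\{0,1\}$, we obtain
\[
\E\big[2^{S'(w)/2-S(w)}\mid\mathcal C\big]\le1 .
\]
Let $\pi(w)=\PP\{W=w\mid\mathcal C\}$. Then
\[
\E\big[\pi(W)2^{S'/2-S}\big]\le\E\sum_w\pi(w)2^{S'(w)/2-S(w)}\le1 .
\]
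Jensen's inequality and \eqref{eq:W} give $\E S'\le2\E S+2\Ent(W\mid\mathcal C)\le(8v+2\eta)m\le4\eta m$.

The set $D'$, and therefore the joint law of $(A,A')$, is invariant under permutations of the rows beyond $2a_{r_1}$. So the $m$ indicators in $S'$ have equal means, and
\[
\PP\{P_r(p)\ne P_{r+1}(p)\}\le4\eta .
\]
Summing over $r$ and adding \eqref{eq:two} yields $\PP\{A_e\ne A'_e\}\le\eta+4\eta(r_1-r_0)\le4\ell\eta$.
\end{proof}

By Lemma~\ref{lem:cross} and \eqref{eq:ent}, $\max_e\Ent(A_e\mid A_D)\le C\ell^3\bar v$. By \eqref{eq:size}, $\#D\le6B\ell$. Lemma~\ref{lem:dom} with $j=\lceil3\ell\rceil$ now gives $R_t(\bn)\le C\ell^3\bar v$ for some $t\le CB\ell^2$.

Let $\widehat A$ be the optimal imputation from $t$ draws. Given $\widehat A$, the estimator \eqref{eq:diff} is unbiased and has variance at most $(uN)^{-1}\sum_e(A_e-\widehat A_e)^2$. Its mean squared error is thus at most $R_t(\bn)/u$, which is at most $\bar v/B$ for $u=\lceil CB\ell^3\rceil$. The last assertion follows from Theorem~\ref{thm:main}(i). \qed

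\section{Proofs of Proposition \ref{prop:ex} and Corollary \ref{cor}}

The counting bound follows from \eqref{eq:ent} and $\sum_e\Ent(A_e\mid A_{-e})\le\Ent(A)\le\log_2\#\A_\ba$. For (i), take independent fair bits.

For (ii), recall that $m$ real polynomials of degree at most $d$ in $q$ variables have at most $(Cdm)^q$ sign patterns \citep{Warren,PR}. An array of shape $\ba$ is determined by the signs of $O(|\ba|)$ polynomials of bounded degree in $O(\sum_ka_k)$ variables. Hence $\log_2\#\A_\ba\le Cn\ell$ for $\ba\le\bn$.

For (iii), put $b=\lceil B/n_1\rceil$. For the Mann--Whitney kernel, place the second sample at $1,\dots,b$, and draw $n_1$ points independently and uniformly from $\{1/2,\dots,b+1/2\}$. With probability $2/(b+1)$, a given entry is a fair bit given the others. So $v(n_1,b)\ge1/(2b+2)$.

For the last model, putting an independent fair bit in one prescribed cell of each row, and zeros elsewhere, gives $v(n_1,b)\ge1/(4b)$. Putting independent fair bits on the incidences of a projective plane with $m$ points, where $\sqrt B\le m\le C\sqrt B$, gives $v(m,m)\ge cB^{-1/4}$. Conversely, let $a\ge b$ be arbitrary. An $a\times b$ matrix with no $2\times2$ submatrix of ones has at most $a+b\sqrt a$ ones, because its row sums satisfy $\sum_i\binom{d_i}2\le\binom b2$. Counting these matrices and the ways of repeating their rows and columns gives $v(a,b)\le C\ell(1/b+a^{-1/2})$. If $ab\ge B$ and $a\le n$, then $b\ge B/n$ and $a\ge\sqrt B$. \qed

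For the corollary, suppose that an estimator has mean squared error at most $\varepsilon^2$. It errs by more than $2\varepsilon$ with probability at most $1/4$. By Hoeffding's inequality, the median of $J$ independent copies does so with probability at most $e^{-J/8}$. By Sauer's lemma, $\mathcal H$ induces at most $(1+N)^V$ arrays on the data. A union bound concludes. \qed

\section{Proof of Theorem \ref{thm:strat}}

If $s=0$, then $B<n$ and there is one stratum. The variance is at most $1/(4B)\le n/B^2$.

Let $s\ge1$. The first step uses at most $sn\le B$ evaluations. Refining the groups one drawn row or column at a time takes $O(sn)$ operations. There are at most $\Gamma^2s^{2\beta}\le\Gamma^2B$ strata, so the last step uses at most $B+\Gamma^2B$ draws.

Given the strata, the estimator is unbiased and has variance at most $B^{-1}\sum_Q(\#Q/N)\Var_Q(A)$, where $\Var_Q(A)$ is the variance of a uniform entry of $Q$. Let $(i,j)$ be a uniform cell and $(i',j')$ a uniform cell of its stratum. The variance is then at most
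\[
\frac{\PP\{A_{ij}\ne A_{i'j'}\}}{2B}\le\frac{\PP\{A_{ij}\ne A_{i'j}\}+\PP\{A_{i'j}\ne A_{i'j'}\}}{2B}.
\]
Let $j_1,\dots,j_s$ be the drawn columns. Conditioning throughout on the i.i.d.\ locations $j_1,\dots,j_s,j$, inequality \eqref{eq:ent} and the chain rule give
\[
\PP\{A_{ij}\ne A_{i'j}\}=2\,\E\Var(A_{ij}\mid A_{ij_1},\dots,A_{ij_s})
\le\frac{\Ent(A_{ij_1},\dots,A_{ij_s})}{2s}\le\frac{\log_2(\Gamma s^\beta)}{2s}.
\]
Here we used that the successive conditional entropies are nonincreasing. The row $i'$ is uniform and independent of the column groups and of $(j,j')$, so the other probability satisfies the same bound. Finally, $s^\beta\le B$ and $1/s\le2(n/B+B^{-1/(2\beta)})$. \qed

\section{Proof of Theorem \ref{thm:fast}}

\subsection{The upper bounds}

We use the Bernstein inequality of \citet{Arcones}. If $q$ is a symmetric kernel of degree two with $|q|\le1$ and $\sigma^2=\Var\E[q(Z_1,Z_2)\mid Z_1]$, then its $U$-statistic on $m\ge2$ observations satisfies
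\[
\PP\{|U_m(q)-\E q|\ge y\}\le4\exp\big(-cmy^2/(\sigma^2+y)\big),\qquad y>0 .
\]
Suppose that $\widehat r$ minimizes estimates that are all within $\varepsilon$ of $U_m(H_r)$. Apply the inequality to each $H_r-H_{r^\circ}$. With probability at least $1-\delta/2$,
\[
\Lambda(\widehat r)\le2\varepsilon+C\sqrt{c_0\Lambda(\widehat r)^\alpha x/m}+Cx/m .
\]
Since $\Lambda\le1$, this implies
\begin{equation}\label{eq:erm}
\Lambda(\widehat r)\le C\big\{\varepsilon+(x/m)^{1/(2-\alpha)}\big\}.
\end{equation}

Let $B_0=\lfloor B/(Cx\log^3B)\rfloor$. If $B_0<2$, the claim is trivial. Otherwise use the first
\[
m=\min\big\{n,\lceil B_0^{(4-2\alpha)/(4-\alpha)}\rceil\big\}
\]
observations. Estimate each $U_m(H_r)$ as in Remark~\ref{rem:other}, with parameter $B_0$, taking the median of $O(x)$ independent copies. In the three cases we use, respectively, the plain average, Theorem~\ref{thm:strat}, and Theorem~\ref{thm:blom} with Proposition~\ref{prop:ex}(ii). This costs at most $B$ evaluations per rule.

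Since $\sqrt m/B_0\le2B_0^{-2/(4-\alpha)}$, all the errors are at most
\[
\varepsilon=C\big(\sqrt{\log B}\,\rho(B_0)+m^{-3}\big)
\]
with probability at least $1-\delta/2$. Moreover, $(x/m)^{1/(2-\alpha)}\le(x/n)^{1/(2-\alpha)}+x\rho(B_0)$ and $\rho(B_0)\le(B/B_0)\rho(B)$. Substituting in \eqref{eq:erm} proves (i).

\subsection{The lower bounds}

After replacing $B$ by $2B$, we may assume that the learner queries $B$ pairs and sees both rules on each.

Each observation is \emph{positive} ($Y=1$) or \emph{negative} ($Y=0$) with probability $1/2$, and its kind is part of $X$. On pairs of the same kind, both rules compare an independent uniform coordinate, and the loss is zero. We reveal these coordinates for free. For $x$ positive and $x'$ negative, put $r_k(x,x')=1-2G_k(x,x')$, where $k\in\{0,1\}$ and $G_k$ is binary, and extend by antisymmetry. Let $G=G_1-G_0$, and let $g_+(x)$ and $g_-(x')$ be its means over the other argument. Then
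\begin{equation}\label{eq:red}
L(r_1)-L(r_0)=\tfrac12\E G,\qquad\Var h_{r_k}\le\tfrac18\big(\E g_+^2+\E g_-^2\big).
\end{equation}

\paragraph{The term $B^{-2/(4-\alpha)}$.}
Let $m=\lceil B^{\alpha/(4-\alpha)}\rceil$ and $\gamma=\sqrt{m/B}/8$. Every observation has a uniform type in $[m]$. Every positive observation also has an independent mark in $\{0,1\}$, equal to $1$ with probability $(1\pm\gamma)/2$ under the two hypotheses. Let $G_k=1$ if the types are equal and the mark is $k$, and let $G_k=0$ otherwise.

These rules have a semi-algebraic description that does not depend on $m$. Their loss matrices show at most $s+1$ distinct rows on $s$ columns and are symmetric, so they have section exponent $1$. By \eqref{eq:red}, the worse rule satisfies
\[
\Lambda=\frac\gamma{2m}\ge\frac{B^{-2/(4-\alpha)}}{23},\qquad\Var h\le\frac1{4m^2}\le6\Lambda^\alpha .
\]
Which rule is worse depends on the hypothesis.

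Reveal the types of all negative observations. The learner discovers the mark of a positive observation only by querying it against its own type. Until then, this type is conditionally uniform on the types not yet tried. If the observation has taken part in fewer than $m/2$ queries, the next one succeeds with probability at most $2/m$. At most $2B/m$ positive observations take part in $m/2$ or more queries. Hence at most $4B/m$ marks are discovered in expectation.

Only new marks have different conditional laws under the two hypotheses, and each contributes at most $4\gamma^2$ to the Kullback--Leibler divergence. By the chain rule, the divergence between the transcripts is at most $16B\gamma^2/m=1/4$. By Pinsker's inequality, under one hypothesis the learner picks the worse rule with probability at least $1/4$.

\paragraph{The terms $B^{-1/2}$ and $B^{-1/2-1/(4\beta)}$.}
Let $m=\lceil100\sqrt B\rceil$. Give each observation a uniform type in $[m]$, and reveal all types. Draw $G_0$ and $G_1$ as $m\times m$ matrices, indexed by the types, with independent Bernoulli($p$) entries. Take $p=1/2$ for the full model and $p=m^{-1/\beta}$ for section exponent $\beta>1$. When $\beta=1$, the previous term dominates and nothing more is needed.

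Put $\sigma^2=2p(1-p)$. We may assume that the learner sees exactly $B$ cells of the two matrices. The sum of $G$ over these cells is the final value of a martingale and has variance $\sigma^2B$. So it is at most $10\sigma\sqrt B$ in absolute value with probability at least $0.99$.

Given the transcript, the sum over the other cells consists of $m^2-B$ independent, bounded, symmetric terms. Its standard deviation is at least $99\sigma\sqrt B$, which tends to infinity. By the central limit theorem, for large $B$ it exceeds $20\sigma\sqrt B$ in the direction unfavorable to the learner's choice with probability at least $0.4$. On both events,
\[
\Lambda(\widehat r)\ge5\sigma\sqrt B/m^2\ge\sigma/(21m)\ge c\sqrt{p/B}.
\]
This is the required order in each case.

The variance bound in \eqref{eq:red} has expectation $\sigma^2/(4m)$, so it is at most $25\sigma^2/m$ with probability at least $0.99$. Together with the gap above, this gives Assumption~\ref{as} for every $\alpha$, with $c_0=525$.

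It remains to check the section exponent when $p=m^{-1/\beta}$. (See \citealp{BG}, for random set systems with fractional growth.) Put $k=\lfloor\beta\rfloor+1$ and fix $s$ columns of one matrix. If $s\ge m^{1/\beta}$, there are at most $m\le s^\beta$ rows. Otherwise $sp<1$. At most $(2s)^\beta$ traces on these columns have fewer than $k$ ones. The number of rows with at least $k$ ones on them is binomial, with mean at most $m(sp)^k=s^\beta(sp)^{k-\beta}$. For $\Gamma_0\ge\max\{2e,4\beta/(k-\beta)\}$, this number exceeds $\Gamma_0s^\beta$ with probability at most
\[
\big(e(sp)^{k-\beta}/\Gamma_0\big)^{\Gamma_0s^\beta}\le m^{-2s}.
\]
For $s\le m^{1/(2\beta)}$, the last inequality follows from $sp\le m^{-1/(2\beta)}$. For larger $s$, the left side is at most $2^{-s^\beta}$, which suffices for large $m$ because $\beta>1$.

Sum over the at most $m^s$ choices of columns and over $s$, and argue in the same way for rows. With probability tending to one, both matrices have section exponent $\beta$ with constant $2^\beta+\Gamma_0$. Repeating rows or columns preserves this property, and passing to the loss matrices at most doubles the constant.

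For large $B$, with probability at least $1/4$, the random problem therefore satisfies all the requirements and the learner incurs the stated excess risk. By averaging, some fixed admissible problem has this property. For section exponent $\beta$, use whichever of the two constructions gives the larger term. \qed

\end{document}
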